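\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SPA}{\mathrm{SPA}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\epsilon}

\title{Deterministic Prior-Independent Auctions beat Every Random Markup\\ for I.I.D.\ Regular Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller has one item and $n$ bidders whose values are i.i.d.\ from an unknown regular distribution. The second price auction guarantees a $1-1/n$ fraction of the optimal revenue. Fu, Immorlica, Lucier and Strack (2015) improved this guarantee by marking up the second highest bid at random.

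We show that randomization is not needed. For every $n\ge2$, a deterministic dominant strategy auction has a strictly better worst case guarantee than every random markup. For two bidders, an asymmetric deterministic auction guarantees $0.528$, above the published randomized guarantees $0.5244$ and $0.5248$. For $n\ge3$, anonymous and scale invariant deterministic auctions come arbitrarily close to the guarantee of any randomized dominant strategy auction that sells only to a highest bidder. As $n$ grows they guarantee $1-1/n+(2-\pi^2/6-o(1))/n^2$. This gain over the second price auction is more than twice that of any random markup.
\end{abstract}

\section{Introduction}

How much revenue can a seller secure without knowing what her item is worth to the buyers? If values are i.i.d.\ from a known regular distribution, \citet{Mye81} tells her to run a second price auction (SPA) with the monopoly price as the reserve. If the distribution is unknown, she can evaluate an auction by its \emph{guarantee}: the infimum, over regular distributions, of the ratio of its expected revenue to Myerson's. Throughout, \emph{truthful} means dominant strategy incentive compatible and ex post individually rational.

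By \citet{BK96}, the SPA with no reserve has guarantee $1-1/n$. \citet{FILS15} proved that this can be beaten for every $n$. Their auction is a \emph{random markup}: it draws a multiplier $t\ge1$ independently of the bids, and asks the highest bidder to pay $t$ times the second highest bid. The later improvements for two bidders are also randomized. The reason for the coin is clear: any fixed multiplier $t>1$ earns nothing when the values are nearly equal.

This paper removes the coin and improves the guarantee at the same time. Let $\mu_n$ be the supremum of the guarantees of random markups, over all distributions of the multiplier. Our main result, which combines Theorems~\ref{thm:main} and~\ref{thm:two}, is the following.
\begin{quote}
\emph{For every number $n\ge2$ of i.i.d.\ regular bidders, there is a deterministic truthful auction whose guarantee is strictly greater than $\mu_n$.}
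\end{quote}
For $n\ge3$ our auction computes the multiplier from the ratios of the losing bids. It is anonymous (up to breaking ties), it is scale invariant, and it sells only to a highest bidder. Such auctions in fact approach the guarantee of \emph{every} randomized truthful auction that sells only to a highest bidder (Theorem~\ref{thm:derand}).

The idea is to use the losing bids as the source of randomness. The difficulty is that the distribution is chosen after the auction, and may be concentrated exactly where the auction marks up. Regularity leaves only two possibilities. If the two highest losing bids are nearly tied, then little is lost by not marking up at all. If they are separated, then outside an event of small probability the ratios have a density of bounded variation, with a bound that is uniform over regular distributions. A fine partition of the ratios then works as well as a coin. Near ties also give the strict improvement. The worst distributions for a good random markup nearly have an atom at the monopoly price, and suspending the markup there recovers lost sales.

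The margin over $\mu_n$ that this argument gives for a fixed $n\ge3$ is very small, so we also quantify the improvement in large markets. The coefficient $c$ in a guarantee $1-1/n+(c+o(1))/n^2$ is at most $3-2\sqrt2\approx0.172$ for random markups. Our deterministic auctions reach $2-\pi^2/6\approx0.355$. For comparison, no truthful auction has $c>1$. We do not determine the best coefficient.

Finally, with two bidders there is no ratio of losing bids, and a deterministic auction that sells only to a highest bidder cannot beat $1/2$. We instead favor one bidder slightly, and use her bid to decide whether to mark up the other. This guarantees $0.528$. Like our other auctions, it depends on fine features of the bids, and we do not propose it for practical use.

\subsection*{Related Literature}

For two bidders, \citet{FILS15} obtained $0.512$, and \citet{AB20} placed the best guarantee between $0.519$ and $0.556$. \citet{HJL20,HJL25} found the best auction that sells only to a highest bidder. It is a random markup, with guarantee $\mu_2\approx0.524413$. As reported in the revised version of \citet{HJL25}, \citet{Anu26} showed that selling to the lower bidder helps, using a ``random-favorite'' auction that guarantees about $0.524829$. The idea of favoring a bidder in this problem is thus due to that work, which we know only through this report. For $n\ge3$ we know of no published guarantee that goes beyond random markups.

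Auctions that offer the highest bidder a price computed from the other bids are the lookahead auctions of \citet{Ron01}. Truncation at the monopoly price and averaging over scales are both used for two bidders by \citet{HJL20,HJL25}, and we borrow them. Our upper bound for general auctions mixes i.i.d.\ distributions, in the manner of \citet{HJ21}.

Replacing a coin by a continuously distributed observation goes back to \citet{DWW51}. \citet{CHLS19} do so for Bayesian incentive compatible mechanisms with a known atomless prior. We need a single rule that works for all regular priors, including point masses. \citet{AFGHIS05} use asymmetry to derandomize digital goods auctions, at a constant factor loss.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Revenue Curves}
For a distribution $F$ on $[0,\infty)$ that is not concentrated at $0$, let $Q(p)=\Pr[v\ge p]$. Posting the price $p$ earns $P(p)=pQ(p)$, and we put $P(\infty)=0$. Let $v(q)=F^{-1}(1-q)$ be the value at quantile $q$. The distribution is \emph{regular} if its revenue curve $R(q)=qv(q)$ is concave on $(0,1)$ \citep{BR89}. Equivalently, $v$ is a concave function of $1/q$. Hence $h=1/Q$ is convex below the top of the support, $F$ has the density $f=h'Q^2$ there, and the only possible atom is at the top.

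\paragraph{Truthful Auctions}
We write $M(F)$ for the expected revenue of an auction $M$ with $n$ i.i.d.\ bidders, and $v_{(1)}\ge\dots\ge v_{(n)}$ for the sorted values. All rules are measurable. By \citet{Mye81}, a bidder in a truthful auction pays at most what she would pay when facing a suitable random price, whose law depends only on the other bids.

Fix a bidder. Let $Y$ be the highest of the other $n-1$ values, and let $q_Y$ be the least of their quantiles. The optimal revenue is
\begin{equation}\label{eq:opt}
\OPT(F)=n\E\Big[\sup_{q\le q_Y}R(q)\Big].
\end{equation}
Suppose the highest bidder is offered $tY$, where the law of $t\ge1$ depends only on the sorted other bids. This auction is truthful, and for atomless $F$ it earns $n\E[P(tY)]$.

\paragraph{Nice Distributions}
Call a regular distribution \emph{nice} if it is bounded and atomless and $v(1)=0$. The following lemma, proved in Appendix~\ref{app:prelim}, lets us work with nice distributions.

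\begin{lemma}\label{lem:nice}
Suppose that the total payment in an auction lies between $0$ and a constant times $v_{(2)}$, and is continuous at almost every value profile under every regular distribution. If the auction earns at least $\rho\,\OPT(F)$ for all nice $F$, then its guarantee is at least $\rho$.
\end{lemma}

For nice $F$, let $m\in(0,1)$ maximize $R$. We choose units so that $R(m)=1$. The monopoly price is then $v_*=1/m$, and $1\le\OPT\le n$. The function $P\le1$ is nondecreasing up to $v_*$ and nondecreasing afterwards.

By concavity, $R$ lies above the \emph{triangle} $T_m(q)=\min\{q/m,(1-q)/(1-m)\}$, which is itself a regular revenue curve. Therefore
\begin{equation}\label{eq:tri}
Q(p)\ge Q_T(p):=\frac1{1+(1-m)p}\ge\frac1{1+p}\qquad(0\le p\le v_*).
\end{equation}
For $t\ge1$ this gives $\Pr[Y<t^{-1/2}]\le t^{-1/2}$. Outside that event, $P(\min\{tY,v_*\})\ge1-t^{-1/2}$. So
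\begin{equation}\label{eq:large}
\E\big[1-P(\min\{tY,v_*\})\big]\le2/\sqrt t.
\end{equation}
We write $T_0$ for the distribution with $Q(p)=1/(1+p)$. It has $\OPT=n$ and $\SPA=n-1$.

\paragraph{The Results of \citet{FILS15}}
Let
\[
S(m)=\frac{1-(1-m)^{n-1}}{1-(1-m)^n}.
\]
This function increases continuously from $S(0)=1-1/n$ to $S(1)=1$. We use two of their results. The first is that $\SPA(F)\ge S(m)\OPT(F)$; equality holds for $T_m$. The second is their main theorem, whose proof gives a margin uniform in $F$, so that $\mu_n>1-1/n$. We also note that for $x>0$,
\begin{equation}\label{eq:A}
n\big(S(x/n)-S(0)\big)\longrightarrow A(x):=1-\frac{x}{e^x-1}\qquad(n\to\infty),
\end{equation}
and that the left side lies in $[0,1]$.

\section{Ratio Auctions for Three or More Bidders}\label{sec:ratio}

In this section $n\ge3$.

\begin{definition}
A \emph{ratio auction} is given by a function $\tau\ge1$ of the vector
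\[
\omega=(v_{(3)}/v_{(2)},\dots,v_{(n)}/v_{(2)}).
\]
It offers the highest bidder the price $\tau(\omega)v_{(2)}$. Ties are broken by index, and the price is $0$ if $v_{(2)}=0$. We write $d_n$ for the supremum of the guarantees of ratio auctions.
\end{definition}

Ratio auctions are deterministic and truthful. We prove two theorems about them.

\begin{theorem}\label{thm:main}
For every $n\ge3$ we have $d_n>\mu_n$. Moreover, as $n\to\infty$,
\[
d_n\ge1-\frac1n+\frac{2-\pi^2/6-o(1)}{n^2}.
\]
\end{theorem}

\begin{theorem}\label{thm:derand}
Let $n\ge3$. Suppose that a randomized truthful auction sells only to a highest bidder, and earns at least $\rho\,\OPT(F)$ for every nice $F$. Then $d_n\ge\rho$.
\end{theorem}

We prove Theorem~\ref{thm:derand} first, and may then use randomization freely. From the viewpoint of a fixed bidder, $\omega$ denotes the ratios to $Y$ of the remaining $n-2$ other values, in decreasing order. For $0<\eta\le1/4$, a \emph{near tie} is the event $\omega_1>1-\eta$.

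\begin{lemma}\label{lem:guard}
Let $F$ be nice, and consider an auction that offers the highest bidder $tY$ with $t\ge1$. Resetting $t$ to $1$ at near ties changes the revenue by at least $G-n^3\eta$, where
\[
G=n\E\big[(P(Y)-P(tY))\,\one\{Y\ge v_*,\ \omega_1>1-\eta\}\big]
\]
has a nonnegative integrand.
\end{lemma}

\begin{proof}
The integrand is nonnegative because $P$ is nonincreasing above $v_*$. For $p\le v_*$, the inequality $P((1-\eta)p)\le P(p)$ gives $Q((1-\eta)p)-Q(p)\le\eta$. By a union bound over ordered pairs of other bidders, a near tie with $Y<v_*$ has probability at most $n^2\eta$. On this event the loss from the fixed bidder is at most $1$.
\end{proof}

Away from near ties, $\omega$ lies in $\Omega=\{1-\eta\ge\omega_1\ge\dots\ge\omega_{n-2}\ge0\}$. There the pair $(q_Y,\omega)$ has the density
\[
D_q(\omega)=(n-1)!\prod_{i=1}^{n-2}Yf(\omega_iY),\qquad Y=v(q).
\]
Divide $[0,1-\eta]^{n-2}$ into $N^{n-2}$ equal cubes. We call their intersections with $\Omega$ \emph{cells}, ignoring those of volume zero.

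\begin{lemma}\label{lem:flat}
There is a constant $C=C(n,\eta)$ such that, for every nice $F$ and every $q\in[\eta,1)$, the function $D_q$ is within $C/N$ in $L^1(\Omega)$ of a function that is constant on cells.
\end{lemma}

\begin{proof}
For $0\le x\le1-\eta$, convexity of $h$ gives $\eta Yh'(xY)\le h(Y)\le1/\eta$. Thus
\[
Yf(xY)=Yh'(xY)\cdot Q(xY)^2
\]
is the product of a nondecreasing function of $x$ with values in $[0,\eta^{-2}]$ and a nonincreasing one with values in $[0,1]$. It is bounded by $\eta^{-2}$ and has variation at most $2\eta^{-2}$. Averaging it over each of $N$ equal subintervals therefore moves it by at most $2\eta^{-2}/N$ in $L^1$. Replace the factors of $D_q$ by these averages one at a time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:derand}]
A bidder who bids below $Y$ never wins, so her random price is at least $Y$. Averaging over relabelings of the bidders preserves revenue. We may therefore assume that the auction offers the highest bidder $tY$, where the law of $t\in[1,\infty]$ depends only on $(Y,\omega)$. We modify it in four steps. None of them depends on $F$, and all losses are in units of $\max R\le\OPT$.

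\emph{Step 1: finitely many multipliers.} Reset $t$ to $1$ at near ties. By Lemma~\ref{lem:guard} this loses at most $n^3\eta$. Next cap $t$ at $\bar t=\eta^{-2}$. For $t>\bar t$ we have
\[
P(tY)-P(\bar tY)\le1-P(\min\{\bar tY,v_*\}),
\]
so by \eqref{eq:large} the cap loses at most $2n\eta$. Then round $t$ down to a power of $1+\eta$, which loses at most $n\eta$. For $\omega\in\Omega$, the auction now uses finitely many multipliers $t_j$, with probabilities $p_j(Y,\omega)$.

\emph{Step 2: averaging over cells.} Suppose that two families $p_j$ and $p_j'$ of such probabilities have the same average on each cell, for every $Y$. The function
\[
\omega\mapsto\sum_j\big(p_j(Y,\omega)-p'_j(Y,\omega)\big)P(t_jY)
\]
takes values in $[-1,1]$ and integrates to zero on each cell. By Lemma~\ref{lem:flat} and the bound $\Pr[q_Y<\eta]\le n\eta$, the two revenues differ by at most
\begin{equation}\label{eq:swap}
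n^2\eta+nC/N.
\end{equation}
At this cost we replace $p_j(Y,\cdot)$ on each cell $K$ by its average $p_{jK}(Y)$.

\emph{Step 3: averaging over scales.} The current auction earns at least $\rho\,\OPT-\xi\max R$ on every nice distribution, where $\xi$ is the sum of the losses so far. Apply this to $F$ with its values multiplied by $e^x$, and divide by $e^x$. It follows that the same bound holds on $F$ with $p_{jK}(e^xY)$ in place of $p_{jK}(Y)$. By linearity it holds with
\[
\frac1{2L}\int_{-L}^Lp_{jK}(e^xY)\dd x.
\]
Choose a sequence $L\to\infty$ along which these finitely many averages converge at $Y=1$, say to $\bar p_{jK}$. At any other $Y>0$ they differ from their values at $1$ by at most $|\ln Y|/L$, so they have the same limits. By bounded convergence, the bound holds with the constants $\bar p_{jK}$.

\emph{Step 4: removing the coin.} Cut each cell $K$ by parallel hyperplanes into pieces of relative volumes $\bar p_{jK}$. Set $\tau=t_j$ on the $j$th piece, and $\tau=1$ at near ties. This again loses at most \eqref{eq:swap}.

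Taking $\eta$ small and then $N$ large makes the total loss as small as we wish, uniformly over nice $F$. The payment of the resulting ratio auction is at most $\eta^{-2}v_{(2)}$. It can be discontinuous only where $v_{(1)}=t_jv_{(2)}$ with $t_j>1$, or where $\omega\in\Omega$ lies on one of finitely many hyperplanes. Both events are null under every regular distribution, since such a distribution has a density below the top of its support. Lemma~\ref{lem:nice} completes the proof.
\end{proof}

To beat random markups, we first record what a good one must look like.

\begin{lemma}\label{lem:structure}
Fix $\rho_0>1-1/n$. There are $c_1,c_2>0$ and $r_0>1$, depending only on $n$ and $\rho_0$, such that every random markup $M$ with guarantee $\rho\ge\rho_0$ satisfies:
\begin{enumerate}[(i)]
\item $\Pr[t=1]\ge\rho+c_1$;
\item $\Pr[t\ge r_0]\ge c_2$;
\item $M(F)\ge\rho\,\OPT(F)+c_1X$ for every nice $F$, where $X=\E[(v_{(2)}-v_*)_+]$.
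\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\alpha=\Pr[t=1]$ and $b=2^{1-n}$. On the triangle $T_{1/2}$ we have $\OPT=2-b$ and $\SPA=\OPT-b$. Parametrize a price $p\le v_*$ by $x=1-Q_T(p)\in[0,1/2]$. Then $P(p)=2x$, and for $t>1$,
\[
\Pr[tY\le p]=\Big(\frac{x}{1+(t-1)(1-x)}\Big)^{n-1}.
\]
So a multiplier $t>1$ earns
\[
2n(n-1)\int_0^{1/2}\frac{t\,x^{n-1}}{(1+(t-1)(1-x))^n}\dd x\le(n-1)b,
\]
because the denominator is at least $t$ by Bernoulli's inequality. Hence $\rho\,\OPT\le\alpha(\OPT-b)+(1-\alpha)(n-1)b$, that is,
\[
(\alpha-\rho)(\OPT-nb)\ge(n\rho-n+1)b.
\]
Since $0<\OPT-nb<2$, we may take $c_1=2^{-n}(n\rho_0-n+1)$.

(ii) On $T_0$, a multiplier $t$ earns at most $\min\{t(n-1),n\}$. So $\rho\le r_0(1-1/n)+\Pr[t\ge r_0]$. Choose $r_0>1$ such that $c_2=\rho_0-r_0(1-1/n)$ is positive.

(iii) Let $F'$ be the law of $\min\{v,v_*\}$, which is regular. Passing from $F'$ to $F$ raises both $\SPA$ and $\OPT$ by exactly $X$. For $t>1$, any sale made at the truncated values is also made at the original values, at the same price. Hence
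\[
M(F)\ge M(F')+\alpha X\ge\rho\,\OPT(F)+(\alpha-\rho)X.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:strict}
For some $\rho'>\mu_n$, there is a randomized truthful auction that sells only to a highest bidder and earns at least $\rho'\OPT(F)$ for all nice $F$.
\end{lemma}

\begin{proof}
Fix $\rho_0\in(1-1/n,\mu_n)$, and take $c_1,c_2,r_0$ from Lemma~\ref{lem:structure}. Define
\[
r_1=\frac{64}{c_1^2},\qquad m_0=\frac{c_1}{4nr_1},\qquad c_3=c_2\Big(\frac{m_0}4\Big)^n,
\]
\[
\eta=\min\Big\{\frac14,\ 1-\frac1{r_0},\ \frac{c_1c_3}{8n^4}\Big\},\qquad\beta=c_1\eta,\qquad\eps=\frac{\beta c_3}{2n}.
\]
Let $M$ be any random markup with guarantee $\rho\ge\rho_0$. Let $M'$ run $M$, except that with probability $\beta$ it resets the multiplier to $1$ at near ties. By Lemmas~\ref{lem:guard} and~\ref{lem:structure}(iii),
\begin{equation}\label{eq:Mprime}
M'(F)\ge\rho\,\OPT+\beta(G+X/\eta)-\beta n^3\eta\ge\rho\,\OPT+\beta(G+X/\eta)-\eps c_1/4.
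\end{equation}
Let $M''$ use the multiplier $r_1$ with probability $\eps$, and run $M'$ otherwise.

Suppose first that $m\le m_0$. Since $Q(p)\le1/p$, we have $\Pr[r_1Y>v_*]\le nr_1m\le c_1/4$. With \eqref{eq:large}, this shows that the multiplier $r_1$ earns at least $n(1-c_1/2)$. That is at least $(\rho+c_1/2)\OPT$, because $\rho\le1-c_1$ by Lemma~\ref{lem:structure}(i). Now \eqref{eq:Mprime} gives $M''(F)\ge(\rho+\eps c_1/4)\OPT$.

Suppose next that $m>m_0$. We claim that $G+X/\eta\ge c_3$. If $(1-\eta)v(m/4)\ge v_*$, then the event that all $n$ quantiles are below $m/4$ gives $X\ge\eta v_*(m/4)^n\ge\eta c_3$.

Otherwise, consider the event that the other $n-1$ quantiles all lie in $[m/2,m]$ and that $t\ge r_0$. It is a near tie with $Y\ge v_*$ and $P(Y)\ge1/2$. Also $tY\ge v_*/(1-\eta)>v(m/4)$, so
\[
P(tY)\le R(m/4)\le\frac1{4(1-\eta)}\le\frac13.
\]
Thus $G\ge nc_2(m/2)^{n-1}/6\ge c_3$, which proves the claim. By \eqref{eq:Mprime} and $1\le\OPT\le n$, the ratio $M'(F)/\OPT$ is at least $\rho+2\eps-\eps c_1/4$. Passing to $M''$ lowers this ratio by at most $\eps$.

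In both cases $M''(F)\ge(\rho+\eps c_1/4)\OPT$. The margin $\eps c_1/4$ does not depend on $M$, so we can choose $M$ with $\rho+\eps c_1/4>\mu_n$.
\end{proof}

In a large market the losing bids reveal more: they give an estimate of the monopoly revenue that is almost never too high. We use it to set a reserve. The probability that this reserve exceeds the monopoly price is matched to the slack $S(m)-S(0)$ in the guarantee of the SPA.

\begin{lemma}\label{lem:asym}
For every $c<2-\pi^2/6$ and all sufficiently large $n$, there is a randomized truthful auction that sells only to a highest bidder and earns at least $(1-1/n+c/n^2)\OPT(F)$ for all nice $F$.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1/4)$ and let $k=\lfloor\sqrt n\rfloor$. Independently of the bids, draw $\theta\in(0,1]\cup\{\infty\}$ with
\[
\Pr[\theta\le x]=(1-\eps)(S(x)-S(0))\qquad(0\le x\le1).
\]
Let $Z$ be the $k$th highest of the other $n-1$ bids. Offer the highest bidder the price
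\[
\max\{Y,\hat p\},\qquad\text{where }\hat p=\frac{(1-\eps)kZ}{n\theta}.
\]

We first consider a fixed reserve $p\le v_*$. Let $\SPA_p=n\E[P(\max\{Y,p\})]$, and let $q_{\min}$ be the least of all $n$ quantiles. Myerson's virtual surplus formula gives
\[
\OPT-\SPA_p=\E\big[(-R'(q_{\min}))_+\,\one\{q_{\min}\le Q(p)\}\big].
\]
The first factor is nondecreasing in $q_{\min}$ and has mean $\OPT-\SPA$. The second is nonincreasing. Chebyshev's correlation inequality and $Q(p)\le1/p$ yield
\begin{equation}\label{eq:reserve}
1-\SPA_p/\OPT\le(1-S(m))\big(1-(1-1/p)_+^n\big).
\end{equation}

Let $\mathcal E$ be the event that the quantile $q_Z$ of $Z$ lies between $(1-\eps)k/n$ and $(1+\eps)k/n$. Its probability does not depend on $F$, and is $1-o(n^{-3})$ by Chernoff's bound. On $\mathcal E$,
\[
\theta\hat p=R(q_Z)\frac{(1-\eps)k}{nq_Z}\le1\qquad(\theta<\infty),
\]
so $\hat p\le v_*$ whenever $\theta\ge m$. Note that $P(\max\{Y,p\})$ is nondecreasing in $p\in[0,v_*]$. Put
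\[
\gamma_n=\E\Big[\Big(1-\frac{\theta}{1-2\eps}\Big)_+^n\Big],
\]
so that $\gamma_n\le1/n\le\eps$ for large $n$. Every error term below is uniform in $F$.

If $m\le(1-\eps)k/n$, then $R(q_Z)\ge1-q_Z$ on $\mathcal E$. So $\hat p\ge(1-2\eps)/\theta$ on $\mathcal E$ for large $n$. We count no revenue when $\theta<m$, and otherwise apply \eqref{eq:reserve} with $p=(1-2\eps)/\theta$. The fraction of $\OPT$ that is lost is at most
\[
(1-\eps)(S(m)-S(0))+(1-\gamma_n)(1-S(m))+o(n^{-2})\le\frac{1-\gamma_n}n+o(n^{-2}).
\]
If $m>(1-\eps)k/n$, then $1-S(m)\le(1-m)^{n-1}=o(n^{-2})$. Comparing with the reserve $0$ bounds the fraction lost by $(1-\eps)/n+o(n^{-2})$, so the same conclusion holds.

It remains to evaluate $\gamma_n=\Pr[\theta<(1-2\eps)q_{\min}]$. The density of $nq_{\min}$ tends to $e^{-x}$, so by \eqref{eq:A} and dominated convergence,
\[
n\gamma_n\longrightarrow(1-\eps)\int_0^\infty A((1-2\eps)x)e^{-x}\dd x.
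\]
As $\eps\to0$, the right side tends to
\[
1-\int_0^\infty\frac{xe^{-x}}{e^x-1}\dd x=1-\sum_{j\ge2}\frac1{j^2}=2-\frac{\pi^2}6.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:derand} to the auctions of Lemmas~\ref{lem:strict} and~\ref{lem:asym}.
\end{proof}

The following upper bounds put the coefficient $2-\pi^2/6$ in context. They are proved in Appendix~\ref{app:ratio}.

\begin{proposition}\label{prop:upper}
As $n\to\infty$, we have $\mu_n\le1-1/n+(3-2\sqrt2+o(1))/n^2$. Every truthful auction, randomized or not, has guarantee at most $n/(n+1)<1-1/n+1/n^2$.
\end{proposition}

\begin{remark}\label{rem:two}
Theorem~\ref{thm:derand} fails for $n=2$. Consider a deterministic truthful auction that sells only to a highest bidder. Bidder $i$ faces a price $p_i(y)\ge y$ when the other bids $y$. If equality holds almost everywhere for both bidders, the auction acts as the SPA on nice distributions. Otherwise, for some $i$ and $\gamma>0$, we have $p_i(y)\ge(1+\gamma)y$ on a set of positive measure. Take uniform distributions on intervals shrinking to a positive density point of this set. The probability that $i$ buys tends to $0$, and the other bidder buys with probability at most $1/2$. In either case the guarantee is at most $1/2<\mu_2$.
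\end{remark}

\section{A Deterministic Auction for Two Bidders}\label{sec:two}

By Remark~\ref{rem:two}, we must sometimes sell to the lower bidder. We also give up symmetry, which \citet{FILS15} observe to be an obstacle for deterministic auctions with two bidders. Fix
\[
\lambda=\tfrac1{20},\qquad\sigma=1+\lambda,\qquad s=1/\sigma,\qquad r=\tfrac52.
\]

\begin{definition}
The \emph{$N$-parity auction} sells to bidder 1 at the price $sv_2$ if $v_1\ge sv_2$. Otherwise it offers bidder 2 the price $\sigma v_1$ if $\lfloor N\ln v_1\rfloor$ is even, and $rv_1$ if it is odd. This price is $0$ if $v_1=0$.
\end{definition}

Each bidder wins above a threshold determined by the other bid, and pays that threshold. So the auction is truthful.

\begin{theorem}\label{thm:two}
For two i.i.d.\ regular bidders and $N\ge10^{17}$, the $N$-parity auction has guarantee at least $0.528$.
\end{theorem}

This exceeds $\mu_2\approx0.524413$ \citep{HJL25}. For the proof, let $F$ be nice and write
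\[
W(t)=\int_0^1P(tv(q))\dd q
\]
for the revenue from offering one bidder $t$ times the other's value. We first show that the parity acts as a fair coin. This works because both multipliers exceed $1$, so neither earns much where the distribution is concentrated.

\begin{lemma}\label{lem:parity}
For $N\ge10^{17}$, the auction earns at least $W(s)+\frac12W(\sigma)+\frac12W(r)-10^{-4}$.
\end{lemma}

\begin{proof}
Let $\chi(v)=(-1)^{\lfloor N\ln v\rfloor}$. It suffices to show that $|\E[\chi(v)P(tv)]|\le10^{-4}$ for $t\in\{\sigma,r\}$. Put $\eta=10^{-10}$.

Suppose $Q(\sigma v)<\eta$. Then either $Q(v)\le\sqrt\eta$, which has probability $\sqrt\eta$, or $v\le\eta^{-1/2}$ and hence $P(tv)\le r\sqrt\eta$. These values contribute at most $3.5\sqrt\eta$.

The remaining values form an interval. In the variable $\ln v$, we integrate $\chi$ over this interval against $vh'(v)\cdot Q(v)^2\cdot P(tv)$. The first factor is nondecreasing, and by convexity it is at most $h(\sigma v)/\lambda\le20/\eta$. The second is monotone, the third is unimodal, and both lie in $[0,1]$. So the product is at most $20/\eta$, has variation at most $80/\eta$, and vanishes as $v\to0$. In this variable $\chi$ has an antiderivative bounded by $1/N$. Integration by parts bounds the contribution by $100/(\eta N)\le10^{-5}$.
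\end{proof}

We next compare $W(s)$ and $W(r)$ with their values on the triangle $T_m$. For $z\in(0,1]$ let
\[
u(z)=\frac{v(mz)}{v_*}\ge1,\qquad y(z)=-\frac{zu'(z)}{u(z)}.
\]
Then $R(mz)=zu$ and $(zu)'=u(1-y)$, so $0\le y\le1$ almost everywhere. Put
\[
\delta=\int_0^1z(u-1)\dd z\ge0,\qquad\Delta=\int_m^1(R-T_m)\dd q\ge0.
\]
With this notation,
\begin{equation}\label{eq:areas}
W(1)=\tfrac12+m\delta+\Delta,\qquad\OPT=2-m+2m\delta.
\end{equation}
Since $P(p)=P(\min\{p,v_*\})-\int_0^mR'(q)\one\{v(q)<p\}\dd q$, we also have
\begin{equation}\label{eq:split}
W(t)=\int_0^1P(\min\{tv(q),v_*\})\dd q-\int_0^mR'(q)\,Q(v(q)/t)\dd q.
\end{equation}
The function $y$ measures how spread out the values above $v_*$ are. The next two lemmas show that the discount gains when $y$ is small, and that the markup gains when $y$ is large.

\begin{lemma}\label{lem:down}
With $\kappa(y)=\lambda(1-y)/(\lambda+y)$,
\[
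W(s)\ge\frac12+m\delta+s\Delta-\frac{\lambda(1+m+4m^2)}6+m\int_0^1z\,\kappa(y)\dd z.
\]
\end{lemma}

\begin{proof}
By concavity, $R(q)/(1-q)$ is nondecreasing. As in \citet{FILS15}, this gives $Q(sv(q))\ge\sigma q/(1+\lambda q)$, that is, $P(sv(q))\ge R(q)/(1+\lambda q)$. So the first integral in \eqref{eq:split} is at least
\[
m(1-\lambda m)+\int_m^1T_m(q)(1-\lambda q)\dd q+s\Delta=\frac{1+m}2-\frac{\lambda(1+m+4m^2)}6+s\Delta.
\]
For the second integral, let $q=mz$, $v=v(q)$ and $q'=Q(\sigma v)$. We have $R'(q)=v(1-y)$, and the tangent to $R$ at $q$ gives
\[
\sigma vq'=R(q')\le vq+v(1-y)(q'-q).
\]
Hence $q'\le qy/(\lambda+y)$. The second integral is therefore at most
\[
m\int_0^1zu\,\big(1-y-\kappa(y)\big)\dd z\le m\Big(\frac12-\delta\Big)-m\int_0^1z\,\kappa(y)\dd z,
\]
where we used $\int_0^1z(zu)'\dd z=\frac12-\delta$ and $u\ge1$.
\end{proof}

Let $w(m)$ be the value of $W(r)$ on $T_m$. Direct integration \citep[see also][]{HJL20} gives
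\[
w(m)=\frac{10}{3(2+3m)}-\frac{10}{9(1-m)}\ln\frac5{2+3m}=\frac1{1-m}\int_m^1g(x)\dd x,\qquad g(x)=\frac{10(1-x)}{(2+3x)^2}.
\]
Let $z_0$ solve $u(z_0)=r$, with $z_0=0$ if there is no solution in $(0,1]$.

\begin{lemma}\label{lem:up}
$W(r)\ge w(m)-2\Delta+m\,g(m)\int_{z_0}^1y\dd z$.
\end{lemma}

\begin{proof}
By \eqref{eq:tri} and $R\ge T_m$, the first integral in \eqref{eq:split} is at least its value on $T_m$. That value is $w(m)+Q_T(v_*/r)$.

For $p\le v_*$ and $q=Q(p)$, we have
\[
R(q)-T_m(q)=\Big(p+\frac1{1-m}\Big)\big(Q(p)-Q_T(p)\big).
\]
The function $R-T_m$ is concave and nonnegative on $[m,1]$, so it is at most $2\Delta/(1-m)$ there. Thus $Q(p)\le Q_T(p)+2\Delta$.

For $1\le u\le r$, let $B(u)=Q_T(uv_*/r)=mr/(mr+(1-m)u)$. The second integral in \eqref{eq:split} is at most
\[
2\Delta+\int_0^1(zu)'B(\min\{u,r\})\dd z=2\Delta+B(1)-\int_{z_0}^1u^2|B'(u)|\,y\dd z,
\]
by integration by parts. Finally, $u^2|B'(u)|$ increases with $u$, and equals $m\,g(m)$ at $u=1$.
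\end{proof}

Let $a=1-\sigma^2/2=0.44875$. The two gains cannot both be small.

\begin{lemma}\label{lem:J}
For every $g\ge0$,
\[
J(g):=a\int_0^1z\,\kappa(y)\dd z+\frac g2\int_{z_0}^1y\dd z\ \ge\ j(g):=\min\{0.1447\sqrt g-0.025g-0.01122,\ 0.1g\}.
\]
\end{lemma}

\begin{proof}
Suppose $g\ge1$. Let $\psi(z)=\min_{0\le y\le1}\{az\kappa(y)+gy/2\}$, so that $0\le\psi(z)\le az$. Since $z_0\int_{z_0}^1(y/z)\dd z=z_0\ln r$,
\[
J(g)\ge\int_{z_0}^1\Big(1-\frac{z_0}z\Big)\psi(z)\dd z+\frac g2z_0\ln r\ge\int_0^1\psi(z)\dd z+z_0\Big(\frac g2\ln r-a\Big).
\]
The last term is nonnegative because $\frac12\ln r>0.458$. Writing $\kappa(y)=\lambda\sigma/(\lambda+y)-\lambda$, the AM--GM inequality gives $\psi(z)\ge\sqrt{2a\lambda\sigma gz}-a\lambda z-\lambda g/2$. Integrating,
\[
J(g)\ge0.1447\sqrt g-0.025g-0.01122.
\]
In particular $J(1)>0.1$. For $g<1$ we therefore have $J(g)\ge gJ(1)\ge0.1g$.
\end{proof}

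What remains is an inequality in one variable, proved in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:numeric}
For $0\le m\le1$, with $w(1)=0$,
\[
H(m):=-0.306625+0.528m-0.00374(1+m+4m^2)+\tfrac12w(m)+m\,j(g(m))\ge10^{-4}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $I=\one\{v_{(1)}<\sigma v_{(2)}\}$. Making the same offer to both bidders and adding their payments gives
\[
2W(1)=\E[v_{(2)}],\qquad2W(\sigma)=\sigma\E[v_{(2)}(1-I)],\qquad2W(s)\ge s\E[v_{(2)}(1+I)].
\]
Hence $W(\sigma)+\sigma^2W(s)\ge2\sigma W(1)$, and
\[
W(s)+\tfrac12W(\sigma)+\tfrac12W(r)\ge aW(s)+\sigma W(1)+\tfrac12W(r).
\]
Subtract $0.528\,\OPT$, and apply \eqref{eq:areas} and Lemmas~\ref{lem:down}--\ref{lem:J}. The coefficient of $m\delta$ is $a+\sigma-1.056>0$, and that of $\Delta$ is $as+\sigma-1>0$. Since $(a+\sigma)/2-1.056=-0.306625$ and $a\lambda/6<0.00374$, the remaining terms add up to at least $H(m)$. By Lemmas~\ref{lem:parity} and~\ref{lem:numeric}, the auction earns at least $0.528\,\OPT$ on every nice distribution.

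The payment is at most $rv_{(2)}$. It can be discontinuous only where $v_2\in\{\sigma v_1,rv_1\}$, or where $N\ln v_1$ is an integer and $v_2>\sigma v_1$. In these cases $v_1$ is below the top of the support, so the events are null under every regular distribution. Lemma~\ref{lem:nice} finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(2005)]{AFGHIS05}
Aggarwal, G., Fiat, A., Goldberg, A.~V., Hartline, J.~D., Immorlica, N., and Sudan, M. (2005). Derandomization of auctions. In \emph{STOC}.

\bibitem[Allouah and Besbes(2020)]{AB20}
Allouah, A. and Besbes, O. (2020). Prior-independent optimal auctions. \emph{Management Science}, 66(10):4417--4432.

\bibitem[Anunrojwong(2026)]{Anu26}
Anunrojwong, J. (2026). Work on the random-favorite mechanism, as reported in Section~1.1 of the revised version of arXiv:2510.21231.

\bibitem[Bulow and Klemperer(1996)]{BK96}
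Bulow, J. and Klemperer, P. (1996). Auctions versus negotiations. \emph{American Economic Review}, 86(1):180--194.

\bibitem[Bulow and Roberts(1989)]{BR89}
Bulow, J. and Roberts, J. (1989). The simple economics of optimal auctions. \emph{Journal of Political Economy}, 97(5):1060--1090.

\bibitem[Chen et~al.(2019)]{CHLS19}
Chen, Y.-C., He, W., Li, J., and Sun, Y. (2019). Equivalence of stochastic and deterministic mechanisms. \emph{Econometrica}, 87(4).

\bibitem[Dvoretzky et~al.(1951)]{DWW51}
Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Annals of Mathematical Statistics}, 22(1):1--21.

\bibitem[Fu et~al.(2015)]{FILS15}
Fu, H., Immorlica, N., Lucier, B., and Strack, P. (2015). Randomization beats second price as a prior-independent auction. In \emph{EC}. arXiv:1507.08042.

\bibitem[Hartline and Johnsen(2021)]{HJ21}
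Hartline, J. and Johnsen, A. (2021). Lower bounds for prior independent algorithms. Preprint.

\bibitem[Hartline et~al.(2020)]{HJL20}
Hartline, J., Johnsen, A., and Li, Y. (2020). Benchmark design and prior-independent optimization. In \emph{FOCS}. arXiv:2001.10157.

\bibitem[Hartline et~al.(2025)]{HJL25}
Hartline, J., Johnsen, A., and Li, Y. (2025). Scale-robust auctions. arXiv:2510.21231, revised version.

\bibitem[Myerson(1981)]{Mye81}
Myerson, R. (1981). Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73.

\bibitem[Ronen(2001)]{Ron01}
Ronen, A. (2001). On approximating optimal auctions. In \emph{EC}.

\end{thebibliography}

\appendix

\section{Missing Argument from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:nice}]
Given a regular revenue curve $R$, let
\[
R_k(q)=\min\{R(q),kq,k(1-q)\}+q(1-q)/k.
\]
This is the revenue curve of a nice distribution $F_k$. Its values satisfy $v_k(q)\to v(q)$ and $v_k(q)\le v(q)+1$ on $(0,1)$. Couple the distributions through their quantiles. Since $\E[v_{(2)}]\le n\sup R<\infty$, dominated convergence shows that the revenue on $F_k$ tends to the revenue on $F$. Since $R_k\to R$ pointwise and $R_k\le R+1/k$, formula \eqref{eq:opt} gives $\OPT(F_k)\to\OPT(F)$.
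\end{proof}

The benchmark $\mu_n$ is also unchanged if only nice distributions are allowed. For bounded $F$, the argument above applies to any random markup, because payments are bounded by values. For unbounded $F$, truncating at a high value does not increase the revenue of a random markup, and changes $\OPT$ arbitrarily little.

\section{Missing Proofs from Section~\ref{sec:ratio}}\label{app:ratio}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\emph{Random markups.} Take a random markup with guarantee $\rho\ge1-1/n$. Let $\nu$ be $n$ times the law of its multiplier, restricted to $(1,\infty)$. A point mass of values shows that $\nu$ has total mass at most $1$.

On $T_0$ we have $P=1-Q$, so a multiplier $t$ earns $n$ minus the probability of a sale. Given $v_{(2)}$, that probability is $(1+v_{(2)})/(1+tv_{(2)})\ge1/t$. Therefore
\begin{equation}\label{eq:gain}
\rho\le1-\frac1n+\frac1{n^2}\int\Big(1-\frac1t\Big)\dd\nu.
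\end{equation}

Now fix a small $x>0$ and use $T_m$ with $m=x/n$. Here $\OPT/n\to(1-e^{-x})/x$. With $\tilde t=\min\{t,4\}$, a multiplier $t>1$ earns at most
\[
n\Pr[tY\le v_*]=n\Big(\frac{1-m}{1+(t-1)m}\Big)^{n-1}\le n\big(e^{-\tilde tx}+o(1)\big),
\]
uniformly in $t$. Since $\SPA=S(m)\OPT$ and $\rho\ge S(0)$, \eqref{eq:A} gives
\[
\int\Big(1-\frac{xe^{-\tilde tx}}{1-e^{-x}}\Big)\dd\nu\le A(x)+o(1).
\]
The integrand is $(\tilde t-\frac12)x+O(x^2)$, and $A(x)=x/2+O(x^2)$. Letting $n\to\infty$ and then $x\to0$ shows that $\int(2\tilde t-1)\dd\nu\le1+o(1)$.

Finally, $1-1/t\le(3-2\sqrt2)(2\tilde t-1)$. For $t\le4$ this follows from
\[
\frac{t(2t-1)}{t-1}=3+2(t-1)+\frac1{t-1}\ge3+2\sqrt2,
\]
and for $t>4$ it follows from $7(3-2\sqrt2)>1$. Substituting in \eqref{eq:gain} proves the first claim.

\emph{General auctions.} For $0<b\le1$, let $F_b$ be the distribution under which $v/(1+v)$ is uniform on $[0,b]$. It is regular, because $1/Q=b(1+v)/(b-(1-b)v)$ is convex on its support. Note that $F_1=T_0$. For a revenue function $M$, define
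\[
\Lambda(M)=M(F_1)+\int_0^12b^{n-3}M(F_b)\dd b.
\]
Fix a bidder and the transformed values $v/(1+v)$ of the others, and let $y$ be their maximum. Consider the price $p=x/(1-x)$ with $0<x<1$. Its contribution to $\Lambda$, as a density on $[0,1]^{n-1}$, is
\[
\frac{x}{1-x}\Big(1-x+\int_{\max\{x,y\}}^1\frac{2(b-x)}{b^3}\dd b\Big)\le\frac x{1-x}\Big(1-x+\frac{(1-x)^2}x\Big)=1,
\]
with equality when $x\ge y$. So $\Lambda(M)\le n$ for every truthful $M$, and $\Lambda(\SPA)=n$. Since $\OPT\ge\SPA$ always and $\OPT(F_1)=\SPA(F_1)+1$, we have $\Lambda(\OPT)\ge n+1$. A guarantee $\rho$ thus satisfies $\rho(n+1)\le n$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:two}}\label{app:two}

\begin{proof}[Proof of Lemma~\ref{lem:numeric}]
We show that $H(m)-2m^2$ is concave, and then evaluate $H$ at thirteen points.

We have $w(m)=\int_0^1g(1-x+xm)\dd x$, and $g''(m)=60(13-3m)/(2+3m)^4$ is decreasing. Hence
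\[
w''(m)\le w''(0)=2(w(0)-g(0))-g'(0)<6.3.
\]
The function $m\sqrt{g(m)}=\frac{m}{2+3m}\sqrt{10(1-m)}$ is concave, being the product of two nonnegative concave functions, one increasing and one decreasing. Also
\[
(mg(m))''=\frac{10(42m-32)}{(2+3m)^4}\in[-20,1].
\]
So with either expression in the definition of $j$, the resulting function has second derivative at most $3.15+0.5<4$. As $H$ is the minimum of these two functions, $H(m)-2m^2$ is concave. On an interval of length $\ell$, it follows that $H$ is at least its smaller endpoint value minus $\ell^2/2$.

In the table, $w$ and $g$ are rounded, the fourth column is a lower bound on $H$, and $\ell$ is the distance to the next point.
\[
\begin{array}{c|cc|cc}
m&w(m)&g(m)&H(m)\ge&\ell^2/2\\\hline
0&0.648566&2.50000&0.0139&0.00125\\
0.05&0.563288&2.05516&0.0046&0.00045\\
0.08&0.518334&1.83355&0.0017&0.0002\\
0.10&0.490598&1.70132&0.0007&0.0002\\
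0.12&0.464480&1.58001&0.0003&0.0002\\
0.14&0.439852&1.46848&0.0005&0.0002\\
0.16&0.416600&1.36576&0.0012&0.0008\\
0.20&0.373820&1.18343&0.0041&0.0032\\
0.28&0.300817&0.89268&0.0106&0.0072\\
0.40&0.215209&0.58594&0.0279&0.02\\
0.60&0.114868&0.27701&0.0728&0.02\\
0.80&0.047390&0.10331&0.1314&0.02\\
1&0&0&0.1877&
\end{array}
\]
On every interval, the smaller endpoint bound exceeds $\ell^2/2$ by at least $10^{-4}$.
\end{proof}

\end{document}
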